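# Sizing the Steady-State Weights of Fully Distributed Adaptive Consensus Protocols with Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note determines how the steady-state coupling weights of fully distributed adaptive consensus protocols depend on the initial consensus error. The agents are identical, linear and stabilizable, and the fixed directed graph has a spanning tree rooted at a leader with zero input. For the standard quadratic adaptive law and an arbitrary monotone, locally Lipschitz state-dependent gain, one formula gives the largest steady-state weight over initial errors of size at most $R$, up to constants depending only on the network and the design matrix. Suppose that some follower listens to another, and that the kernel of the feedback matrix is not invariant under the agent dynamics. Then the order is $R^{2/9}$ for the cubic protocol of Li, Wen, Duan and Ren, and $R^{2/3}$ for its additive successor, and no multiplicative factor makes the weights bounded in $R$. For underactuated agents, the weights are nevertheless bounded along almost every ray of initial errors exactly when the gain grows at least linearly in the squared error. Under a semisimplicity condition, their tails for Gaussian initial errors are also studied. The results carry over to multiple leaders.

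**Keywords:** Multi-agent system, consensus, adaptive control, directed graph, steady-state gain.

## I. Introduction

A static consensus protocol for linear agents generally needs a coupling weight above a threshold set by the Laplacian spectrum [1]. Adaptive protocols avoid this global information by letting each agent increase its own weight until its local error disappears. The weights never decrease, so the values reached during the first transient remain in the loop and multiply all later measurement noise. Their size is therefore a basic measure of the price of a fully distributed design.

Adaptive protocols for undirected graphs were given in [2]. Li, Wen, Duan and Ren [3] treated directed graphs by multiplying the weight by $\rho(s)=(1+s)^3$, where $s$ is a quadratic form in the local error. Lv, Li, Duan and Feng [4] replaced this factor by the additive term $s$, which permits a simpler Lyapunov function. More recent work shows that such terms are not always needed for stability. Sun, Rantzer, Li and Robertsson [5] dispense with them for fully actuated systems, and Stoorvogel, Saberi and Nojavanzadeh [6] do so for approximate synchronization with a dead zone.

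These works show that the weights are finite, but do not determine their size. For an initial error of size $R$, the Lyapunov functions of [3] and [4] give the bounds $O(R^4)$ and $O(R^2)$, respectively. The estimate in [5, Remark 2] involves the unknown trajectory. We are not aware of any matching upper and lower bounds for these protocols.

In this note we ask what the factor $\rho$ does to the steady-state weights. Theorem 1 gives their worst-case order for every monotone gain function. For example, for a chain of two or more double-integrator followers, the order is

- $R$ without any state-dependent term,
- $R^{2/3}$ for the additive protocol of [4],
- $R^{2/9}$ for the cubic protocol of [3].

This reverses the ranking of [3] and [4] suggested by their Lyapunov bounds. Theorem 2 characterizes the gain functions for which underactuated agents have bounded weights along almost every ray of initial errors. Theorem 3 concerns large Gaussian initial errors. In the same example, the probability that a weight exceeds $\ell$ has order $\ell^{-4}$ under [3] and $\ell^{-1}$ under [4]. The network is fixed throughout, and we do not track how the constants depend on it.

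Section II fixes notation and Section III poses the problem. Sections IV and V treat worst-case and typical initial errors. Section VI covers multiple leaders, Section VII gives examples, and Section VIII concludes.

## II. Mathematical Preliminaries

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, $|\cdot|_1$ for the 1-norm, and $\|f\|_J$ for the $L^2$ norm of $f$ on a set of times $J$. The indicator of $J$ is $1_J$. Also, $x^+=\max\{x,0\}$, $\ln^+x=(\ln x)^+$, and $\mathbf 1$ is the all-ones vector.

The graph has a leader $0$, which has no neighbors, and followers $1,\dots,N$. The weight $a_{ij}$ is positive if $j\ne i$ is a neighbor of $i$, and is zero otherwise. The Laplacian has entries $\mathcal L_{ii}=\sum_{j=0}^Na_{ij}$ and $\mathcal L_{ij}=-a_{ij}$ for $i\neq j$. Its follower block is $\mathcal L_1$.

**Lemma 1** ([3, Lemma 4 and its proof], [7]). *If the leader has a directed path to every follower, then $\mathcal L_1$ is nonsingular, $\mathcal L_1^{-1}$ is entrywise nonnegative, and $q=(\mathcal L_1^T)^{-1}\mathbf 1$ has positive entries.*

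For $X=\mathcal L_1^{-1}$, the identity $\mathcal L_1X=I$ gives $\mathcal L_{jj}X_{jj}\ge1$ and $\mathcal L_{ii}X_{ij}\ge a_{ij}X_{jj}$. Hence $X_{ij}>0$ whenever $a_{ij}>0$.

## III. Problem Statement and Motivations

The agents obey
$$\dot x_i=Ax_i+Bu_i,\qquad x_i\in\mathbf R^n,\quad i=0,\dots,N,\tag{1}$$
where $u_0=0$, $B\neq0$, and $(A,B)$ is stabilizable.

*Assumption 1:* The leader has a directed path to every follower.

As in [3], fix $P>0$ with
$$AP+PA^T-2BB^T<0,\tag{2}$$
and put $K=-B^TP^{-1}$, $\Gamma=K^TK$, $\xi_i=\sum_{j=0}^Na_{ij}(x_i-x_j)$ and $s_i=\xi_i^TP^{-1}\xi_i$. We study the protocols
$$u_i=g(c_i,s_i)K\xi_i,\qquad \dot c_i=\xi_i^T\Gamma\xi_i,\qquad c_i(0)=1.\tag{3}$$

*Assumption 2:* The function $g:[1,\infty)\times[0,\infty)\to[1,\infty)$ is locally Lipschitz and nondecreasing in each argument, and $g(c,0)=c$.

The protocol of [3] has $g=c(1+s)^3$, and that of [4] has $g=c+s$. With $g_i=g(c_i,s_i)$, the consensus error $\xi=(\xi_1,\dots,\xi_N)$ satisfies
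$$\dot\xi_i=A\xi_i+BK\sum_{j=1}^N\mathcal L_{ij}g_j\xi_j.\tag{4}$$
By Lemma 1, leader-follower consensus is equivalent to $\xi\to0$. Let $|\xi|_P^2=\sum_is_i$. Our aim is to estimate
$$c^\infty(\xi^0)=\max_i\lim_{t\to\infty}c_i(t),\qquad \bar c(R)=\sup_{|\xi^0|_P\le R}c^\infty(\xi^0),\tag{5}$$
where $\xi^0=\xi(0)$.

One scalar follower already shows that $\rho$ matters. If $A=0$, $B=P=a_{10}=1$ and $g=c\rho(s)$, then $c_1^2+\int_0^{s_1}ds/\rho(s)$ is conserved. Thus $\bar c(R)=\sqrt{1+R^2}$ for $\rho\equiv1$, whereas the cubic factor gives $\bar c(R)<\sqrt{3/2}$ for every $R$. We shall determine when this uniform bound survives in a network.

From now on, a *constant* depends only on $A$, $B$, $P$ and $\mathcal L_1$, unless stated otherwise. In particular, it does not depend on $g$ or $\xi^0$. The letter $b$ denotes positive constants, $X\lesssim X'$ means $X\le bX'$, and $\asymp$ means that both inequalities hold.

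## IV. Worst-Case Steady-State Weights

Set $\chi=1$ if some follower is a neighbor of another follower and $\ker K$ is not $A$-invariant. Otherwise set $\chi=0$. Define
$$\begin{gathered}I_1(c,R)=\int_0^{R^2}\frac{ds}{g(c,s)},\qquad I_2(c,R)=\int_0^\infty\ln^+\frac{R}{\sqrt s\,g(c,s)}\,ds,\\ \Theta(R)=\inf_{c\ge1}\{c+I_1(c,R)+\chi I_2(c,R)\}.\end{gathered}\tag{6}$$

The function $\phi_c(\theta)=\theta g(c,\theta^2)$ is an increasing bijection of $[0,\infty)$ with a 1-Lipschitz inverse. It satisfies $\lambda\phi_c(\theta)\le\phi_c(\lambda\theta)$ for $\lambda\ge1$. By Fubini's theorem,
$$I_2(c,R)=\int_0^\infty\big[\phi_c^{-1}(Re^{-t})\big]^2dt.\tag{7}$$
Both $I_1$ and $I_2$ are nonincreasing in $c$ and nondecreasing in $R$. The substitution $s\mapsto\lambda^2s$ gives
$$I_j(c,\lambda R)\le\lambda^2I_j(c,R),\qquad\Theta(\lambda R)\le\lambda^2\Theta(R),\qquad\lambda\ge1.\tag{8}$$

We use the normal form familiar from high-gain adaptive control [8]. Choose $T$ such that $T^TT=P^{-1}$ and $TBB^TT^T=\mathrm{diag}(0,M)$, with $M$ diagonal and positive definite. Partition $T\xi_i=(z_i,y_i)$ and $\tilde A=TAT^{-1}=[A_{kl}]$ accordingly. Then $s_i=|z_i|^2+|y_i|^2$ and
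$$\begin{aligned}\dot z_i&=A_{11}z_i+A_{12}y_i,\\ \dot y_i&=A_{21}z_i+A_{22}y_i-M\sum_j\mathcal L_{ij}g_jy_j,\qquad \dot c_i=y_i^TMy_i.\end{aligned}\tag{9}$$
Inequality (2) becomes $\tilde A+\tilde A^T<2\,\mathrm{diag}(0,M)$. Hence $A_{11}+A_{11}^T\le-2\mu I$ for a constant $\mu>0$. The subspace $\ker K$ is $A$-invariant exactly when $A_{21}=0$. If $\operatorname{rank}B=n$, all terms involving $z$ are absent.

Split the stacked vector $z$ into its free response $\bar z(t)=(I\otimes e^{A_{11}t})z(0)$ and its forced response $\tilde z=z-\bar z$. Put
$$w=|y|+|\tilde z|,\qquad f=|(I\otimes A_{21})\bar z|.$$
Since $A_{11}$ is Hurwitz, on every interval of existence,
$$\|w\|_{[0,\tau]}^2\asymp\|y\|_{[0,\tau]}^2\asymp\sum_i\big(c_i(\tau)-c_i(0)\big).\tag{10}$$

Two lemmas precede the main result. The first uses the vector $q$ of [3] as the weight of a 1-norm. Such norms are standard for column diagonally dominant systems and are applied to adaptive gains in [5]. Let
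$$Y=\delta\sum_iq_i|M^{-1}y_i|_1,$$
where the constant $\delta>0$ is so small that $Y\le\max_i|y_i|$. Note that $Y\asymp|y|$.

**Lemma 2.** *For almost every $t$,*
$$\dot Y\le-\delta\sum_ig_i|y_i|+b(f+w).\tag{11}$$
*For $c\ge1$, let $S_c$ be the set of times at which some $i$ has both $|y_i|\ge Y$ and $c_i<c$. Then $\|Y\|_{S_c}^2\lesssim c$.*

*Proof.* Since $\mathcal L_{ij}\le0$ for $i\ne j$, differentiating componentwise in (9) gives, almost everywhere,
$$\frac{d}{dt}|M^{-1}y_i|_1\le|M^{-1}(A_{21}z_i+A_{22}y_i)|_1-\sum_j\mathcal L_{ij}g_j|y_j|_1.$$
Multiplying by $\delta q_i$, summing, and using $q^T\mathcal L_1=\mathbf 1^T$ yields (11). Also,
$$\|Y\|_{S_c}^2\le\sum_i\int_{\{c_i<c\}}|y_i|^2dt\lesssim\sum_i\int_{\{c_i<c\}}\dot c_i\,dt\le Nc.\qquad\blacksquare$$

The second lemma concerns
$$h(t)=(\mathcal L_1^{-1}\otimes M^{-1}A_{21})\bar z(t).$$
Its blocks $h_i$ are the values of $g_iy_i$ that would be needed to hold $y$ at zero, so $h$ is an equivalent control in the sense of [9]. The lemma shows that a follower cannot supply this control cheaply through short bursts of error.

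**Lemma 3.** *Let $J=[\tau,\tau+1]$ and $\omega=\|w\|_J$. Suppose that $c_i\le C$ on $J$, and that $U=\max_J|h_i|$ satisfies $\max_J|h|\le\Lambda U$. Then*
$$U\le b_\Lambda\,\omega\,g\big(C,\;b_\Lambda^2\omega^2+2|\bar z_i(\tau)|^2\big),\tag{12}$$
*where the constant $b_\Lambda$ also depends on $\Lambda$.*

*Proof.* Let $v_j=g_jy_j$. By (9),
$$v=h+e-(\mathcal L_1^{-1}\otimes M^{-1})\dot y,\qquad|e|\lesssim w.\tag{13}$$
If $\omega=0$, this gives $U=0$. So assume that $\omega,U>0$.

The functions $t\mapsto M^{-1}A_{21}e^{A_{11}t}\zeta$ form a finite-dimensional, translation-invariant space $\mathcal H$ of analytic functions, and $h_i\in\mathcal H$. Let $\psi(t)=(t-\tau)(\tau+1-t)$. Equivalence of norms on $\mathcal H$ gives $\int_J\psi|h_i|^2dt\gtrsim U^2$ and $\max_J|\dot h_i|\lesssim U$, uniformly in $\tau$. Multiply block $i$ of (13) by $\psi h_i^T$, integrate by parts, and divide by $U$. This gives
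$$U\lesssim\omega+\int_J\psi|v_i|\,dt.\tag{14}$$

For $\theta>0$, inequality (11) implies
$$\frac d{dt}(Y-\theta)^+\le1_{\{Y>\theta\}}\big(-\delta|v_i|+b(f+w)\big).$$
On $J$ we have $f\lesssim|h|\le\Lambda U$, and $J\cap\{Y>\theta\}$ has measure at most $\omega^2/\theta^2$. Multiplying by $\psi$ and integrating by parts therefore gives
$$\int_{J\cap\{Y>\theta\}}\psi|v_i|\,dt\lesssim\omega+\Lambda U\omega^2/\theta^2.$$
Take $\theta=\lambda\omega$, with $\lambda$ so large, depending on $\Lambda$, that the last term is absorbed by the left side of (14).

On the rest of $J$ we have $|y_i|\lesssim\lambda\omega$. Throughout $J$, we have $|\bar z_i(t)|\le|\bar z_i(\tau)|$ and $|\tilde z(t)|\le\int_J(|\tilde z|+|\dot{\tilde z}|)\,dt\lesssim\omega$. Hence, on $J\cap\{Y\le\theta\}$, $|v_i|$ is bounded by an expression of the form on the right of (12). Substituting in (14) and using $g\ge1$ completes the proof. $\blacksquare$

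**Theorem 1.** *Under Assumptions 1 and 2, the protocol (3) achieves leader-follower consensus from every initial state, and all weights converge. Moreover,*
$$\bar c(R)\asymp\Theta(R),\qquad R\ge0,$$
*with constants independent of $R$ and $g$.*

*Proof.* In Steps 1 and 2 we allow arbitrary initial weights $c_i(0)\ge1$ and prove
$$\|y\|_{[0,\infty)}^2\lesssim\Theta(R)\quad\text{whenever }|\xi(0)|_P\le R.\tag{15}$$
By (10), this gives the upper bound. Restricting the infimum in (6) to $c\ge c_*$, for a constant $c_*\geq1$, changes it by at most the factor $c_*$.

*Step 1: Convergence and the general upper bound.* With $b$ as in (11), put $\bar R=2b|A_{21}|R/\delta$ and $\eta(t)=\phi_c^{-1}(\bar Re^{-\mu t})$. Then $bf\le\frac\delta2\phi_c(\eta)$. Consider the locally Lipschitz function
$$V=I_1\big(c,\max\{Y,\eta\}\big).$$
Almost everywhere on $\{Y\le\eta\}$ we have $\dot V\le0$, because $\eta$ is nonincreasing. On $\{Y>\eta\}$ we have $\dot V=2Y\dot Y/g(c,Y^2)$ and $bf\le\frac\delta2\phi_c(Y)$. Outside $S_c$, some follower has $|y_i|\ge Y$ and $c_i\ge c$, so $\sum_ig_i|y_i|\ge\phi_c(Y)$. In all cases, (11) yields
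$$\dot V\le-\delta Y^2+\delta\eta^2+2\delta Y^21_{S_c}+\frac{2b}{c}Yw.$$
Integrate over $[0,\tau]$. By (10), the last term is absorbed once $c$ exceeds a constant $c_*$. Since $Y(0)\le R$ and $\eta(0)\le\bar R\lesssim R$, Lemma 2, (7) and (8) give
$$\|Y\|_{[0,\tau]}^2\lesssim c+I_1(c,R)+I_2(c,\bar R).\tag{16}$$

Thus the weights and $z$ are bounded on the maximal interval of existence. Furthermore,
$$\frac d{dt}Y^2\le2bY(f+w),\tag{17}$$
and the right side is integrable. So $Y$ is bounded, the solution is global, and $Y^2$ has a limit. This limit is zero by (16). Then $z\to0$ as well, and consensus follows. Inequality (16) proves (15) if $\chi=1$. It also does so if $A_{21}=0$, since then $\bar R=0$.

*Step 2: No edges between followers.* In the remaining case $\mathcal L_1$ is diagonal, and (2) gives
$$\dot s_i\le(2-2\mathcal L_{ii}g_i)\dot c_i.$$
Let $c\ge\max\{1,2/\mathcal L_{ii}\}$. While $c_i<c$, the weight increases by at most $c$ and $s_i$ by at most $2c$. Afterwards $\dot s_i\le-\mathcal L_{ii}g(c,s_i)\dot c_i$. The further increase of $c_i$ is therefore at most
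$$\frac1{\mathcal L_{ii}}\int_0^{R^2+2c}\frac{ds}{g(c,s)}\le\frac{I_1(c,R)+2}{\mathcal L_{ii}}.$$
This completes the proof of (15).

For the lower bound put $C=\bar c(R)$. By (10), every solution of (3)–(4) with $|\xi^0|_P\le R$ satisfies $\|w\|_{[0,\infty)}^2\lesssim C$. It suffices to prove $I_1(C,R)\lesssim C$ and $\chi I_2(C,R)\lesssim C$.

*Step 3: The first integral.* Take $z(0)=0$ and $|y(0)|=R$. Then $s=|\xi|_P^2$ satisfies $s\le w^2$ and, by (9), $-\dot s\lesssim g(C,s)s$. Since $s\to0$,
$$I_1(C,R)=\int_0^\infty\frac{-\dot s}{g(C,s)}\,dt\lesssim\|w\|_{[0,\infty)}^2\lesssim C.$$

*Step 4: The second integral.* Let $\chi=1$. Choose followers $i\ne j$ with $a_{ij}>0$, and a unit vector $z_*$ with $A_{21}z_*\ne0$. Take $z_j(0)=Rz_*$ and all other coordinates zero. Then $\bar z_i\equiv0$ and
$$h_l(t)=R(\mathcal L_1^{-1})_{lj}M^{-1}A_{21}e^{A_{11}t}z_*,\qquad l=1,\dots,N.$$
Since $(\mathcal L_1^{-1})_{ij}>0$, Lemma 3 applies on every $J_m=[m,m+1]$, $m=0,1,\dots$, with one constant $\Lambda$.

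Translation by one is an invertible linear map of $\mathcal H$. Hence $\max_{J_m}|h_i|\gtrsim Re^{-\beta m}$ for a constant $\beta>0$. Now (12) and $\lambda\phi_C(\theta)\le\phi_C(\lambda\theta)$ give $Re^{-\beta m}\le\phi_C(b\|w\|_{J_m})$. By (7),
$$I_2(C,R)\le\beta\sum_{m\ge0}\big[\phi_C^{-1}(Re^{-\beta m})\big]^2\lesssim\sum_{m\ge0}\|w\|_{J_m}^2\lesssim C.\qquad\blacksquare$$

**Corollary 1.** *Under Assumption 1, for $R\ge2$, the order of $\bar c(R)$ is as follows. The constants may also depend on $k$.*

| $g(c,s)$ | $\chi=0$ | $\chi=1$ |
|---|---|---|
| $c(1+s)^k$, $0\le k<1$ | $R^{1-k}$ | $R^{\max\{1-k,\;2/(2k+3)\}}$ |
| $c(1+s)$ | $\sqrt{\ln R}$ | $R^{2/5}$ |
| $c(1+s)^k$, $k>1$ | $1$ | $R^{2/(2k+3)}$ |
| $ce^s$ | $1$ | $(\ln R)^2$ |
| $c+s$ | $\ln R$ | $R^{2/3}$ |

*If $\chi=1$, then $\bar c(R)/\ln R\to\infty$ for every $g=c\rho(s)$ satisfying Assumption 2.*

*Proof.* Let $\Theta_j=\inf_{c\ge1}(c+I_j)$. Monotonicity in $c$ gives $\Theta\asymp\Theta_1+\chi\Theta_2$.

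For $g=c\rho(s)$ we have $\Theta_1\asymp1+(\int_0^{R^2}ds/\rho)^{1/2}$. For $c\le R$, formula (7) gives $I_2\asymp(R/c)^{2/(2k+1)}$ if $\rho=(1+s)^k$, and $I_2\asymp\ln^2(eR/c)$ if $\rho=e^s$. Balancing against $c$ gives $\Theta_2\asymp R^{2/(2k+3)}$ and $\Theta_2\asymp(\ln R)^2$, respectively.

For $g=c+s$ we have $I_1=\ln(1+R^2/c)$ and $I_2\le\frac32R^{2/3}$. If $c\le R^{2/3}/4$, the range $s\le R^{2/3}/4$ contributes at least $R^{2/3}/4$ to $I_2$. This gives the last row.

Finally, let $g=c\rho(s)$ and fix $S>0$. For $c\le\sqrt R$,
$$I_2(c,R)\ge S\ln^+\frac{\sqrt R}{\sqrt S\rho(S)}.$$
Thus $\liminf_{R\to\infty}\Theta_2/\ln R\ge S/2$, and $S$ is arbitrary. $\blacksquare$

**Remark 1.** For the protocol of [3], the order is $R^{2/9}$ if $\chi=1$, and the weights are uniformly bounded if $\chi=0$. The exponent has a simple informal explanation. In Step 4, follower $i$ starts with zero local error, but must reproduce an input of size $R$ applied by its neighbor. Its error grows until $c_i|y_i|^7\approx R$, while adaptation gives $c_i\approx|y_i|^2$.

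**Remark 2.** If $A_{21}=0$, then $A$ has at least $n-\operatorname{rank}B$ eigenvalues in the open left half-plane. So if $A$ has more than $\operatorname{rank}B$ eigenvalues in the closed right half-plane, one edge between followers forces $\chi=1$ for every solution $P$ of (2). This covers single-input integrator chains of order at least two and single-input harmonic oscillators.

## V. Steady-State Weights for Typical Initial Errors

If $\operatorname{rank}B=n$, Step 3 applies to every initial error, and $c^\infty(\xi^0)\asymp\Theta(|\xi^0|_P)$. In this section we assume $\operatorname{rank}B<n$, and show that most initial errors can then be much cheaper than the worst.

Let $\sigma(t)=\min_i|\bar z_i(t)|$. Almost everywhere, $-|A_{11}|\sigma\le\dot\sigma\le-\mu\sigma$. For $0<\epsilon\le1$, call $\xi^0\ne0$ *$\epsilon$-balanced* if
$$\sigma(0)\ge\epsilon|\xi^0|_P\qquad\text{and}\qquad\sigma(t)\ge\epsilon|\bar z(t)|\quad\text{for all }t\ge0.$$
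This property depends only on the direction of $\xi^0$.

**Lemma 4.** *There is a constant $b_*\ge1$ with the following property. If $\xi^0$ is $\epsilon$-balanced, and $c\ge1$ satisfies $g(c,s)\ge b_*s/(\epsilon c)$ for all $s\ge c$, then*
$$c^\infty(\xi^0)\lesssim c+\Theta(\sqrt c/\epsilon).$$

*Proof.* By (10), there is a constant $\gamma>0$ such that $S'=\{Y\le\gamma w\}$ carries at most half of $\|Y\|_{[0,\tau]}^2$, for every $\tau$. At a time outside $S_c\cup S'$, pick $i$ with $|y_i|\ge Y$. Then $c_i\ge c$ and
$$\sigma\le|z_i|+w\le|z_i|+|y_i|/\gamma.$$
Hence $\sigma^2+Y^2\le b_0s_i$, where $b_0=2+\gamma^{-2}$.

Let $\tau$ be the first time at which $\sigma^2\le b_0c$. If $\tau\le1$, then $|\xi^0|_P\lesssim\sqrt c/\epsilon$, and Theorem 1 and (8) give the claim.

Otherwise put $J=[0,\tau]$ and $\kappa=b_*/(\epsilon c)$. On $J\setminus(S_c\cup S')$ the chosen follower has $s_i\ge c$, so
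$$g_i|y_i|\ge\kappa(\sigma^2+Y^2)Y/b_0.$$
Let $V=\ln(1+Y^2/\sigma^2)$. Using (11), $f\lesssim\sigma/\epsilon$ and $Y\le w$, we obtain on $J$
$$\begin{aligned}\dot V&=\frac{2Y\dot Y-2Y^2\dot\sigma/\sigma}{\sigma^2+Y^2}\\&\le-\frac{2\delta\kappa}{b_0}Y^2(1-1_{S_c}-1_{S'})+b\Big(\frac Y{\epsilon\sigma}+\frac{Yw}{\sigma^2}\Big).\end{aligned}$$
Here $V(0)\le\ln(1+\epsilon^{-2})\le1/\epsilon$. Also $\sigma(t)^2\ge b_0ce^{2\mu(\tau-t)}$ on $J$, so $\int_J\sigma^{-2}dt\lesssim1/c$. Integrating, and using Lemma 2, (10) and the Cauchy–Schwarz inequality, gives
$$\|Y\|_J^2\lesssim c+\frac1{b_*}\big(c+\sqrt c\,\|Y\|_J+\|Y\|_J^2\big).$$
The implied constant does not depend on $b_*$. For $b_*$ large, it follows that $\|w\|_J^2\lesssim c$.

Choose $t_0\in[\tau-1,\tau]$ with $w(t_0)^2\lesssim c$. At that time all weights are $\lesssim c$, and
$$|\xi(t_0)|_P\le|\bar z(t_0)|+w(t_0)\lesssim\sqrt c/\epsilon.$$
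Applying (15) from time $t_0$, together with (8), completes the proof. $\blacksquare$

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\operatorname{rank}B<n$. If*
$$\liminf_{s\to\infty}g(c,s)/s>0\quad\text{for some }c\ge1,\tag{18}$$
*then $\sup_{R>0}c^\infty(R\xi^0)<\infty$ for all $\xi^0$ outside a finite union of proper subspaces. If (18) fails, this supremum is infinite whenever $(I\otimes K)\xi^0\ne0$.*

*Proof.* Let $-\nu$ be the largest real part of an eigenvalue of $A_{11}$. Let $l+1$ be the largest size of a Jordan block with that real part. Then $|e^{A_{11}t}|\lesssim(1+t)^le^{-\nu t}$. For $\zeta$ outside a proper subspace, one Jordan coordinate of $e^{A_{11}t}\zeta$ has modulus $e^{-\nu t}|p(t)|$, where $p$ is a polynomial of degree exactly $l$. Since $e^{A_{11}t}\zeta$ never vanishes,
$$\inf_{t\ge0}|e^{A_{11}t}\zeta|/|e^{A_{11}t}|>0.$$
If every $z_i(0)$ avoids this subspace, then $\xi^0$ is $\epsilon$-balanced for some $\epsilon>0$. Under (18), every sufficiently large $c$ satisfies the hypothesis of Lemma 4. The resulting bound is the same along the whole ray.

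Conversely, let $|\xi^0|_P=1$, let its $y$-part $y^0$ be nonzero, and suppose that $c^\infty(R\xi^0)\le C$ for all $R$. For $R\ge\sqrt C$, relations (10) and (17) give $s_i(t)\le bR^2$ for all $i$ and $t$. By (9),
$$-\frac d{dt}|y|^2\lesssim g(C,bR^2)|y|^2+|y||z|.$$
Integration yields $R^2|y^0|^2\lesssim Cg(C,bR^2)+R\sqrt C$. Letting $R\to\infty$ proves (18). $\blacksquare$

The bound in Theorem 2 varies from ray to ray. The next result measures how often it is large.

**Theorem 3.** *Let Assumption 1 hold and $\operatorname{rank}B<n$. Take either $g=c(1+s)^k$ with $k\ge1$ and $r=k+1$, or $g=c+s$ and $r=1$. Suppose that the rightmost eigenvalues of $A_{11}$ are semisimple. Let $\Pi$ be the real spectral projection associated with them, and let $d=\operatorname{rank}\Pi$. Let $\xi^0$ be a centered Gaussian vector with positive definite covariance. Then, for $\ell\ge1$,*
$$\Pr\Big\{\sup_{R>0}c^\infty(R\xi^0)>\ell\Big\}\lesssim\ell^{-rd}.\tag{19}$$
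*If, in addition, some follower is a neighbor of another and $A_{21}\Pi\ne0$, then*
$$\liminf_{R\to\infty}\Pr\{c^\infty(R\xi^0)>\ell\}\gtrsim\ell^{-rd}.\tag{20}$$
*The constants may also depend on $k$ and on the covariance.*

*Proof.* In both cases $g(c,s)\ge c^{r-1}s$ for $s\ge c$. By Corollary 1, $\Theta(R)\lesssim R^{2/(2r+1)}$ for $R\ge1$. Lemma 4 with $c=(b_*/\epsilon)^{1/r}$ therefore gives
$$\sup_{R>0}c^\infty(R\xi^0)\lesssim\epsilon^{-1/r}$$
for every $\epsilon$-balanced $\xi^0$.

Let $z^0$ be the $z$-part of $\xi^0$, and let $\nu$ be as in the preceding proof. Semisimplicity gives
$$e^{-\nu t}|\Pi\zeta|\lesssim|e^{A_{11}t}\zeta|\lesssim e^{-\nu t}|\zeta|.$$
So one may take $\epsilon=b^{-1}\min_i|\Pi z_i^0|/|\xi^0|_P$. The direction of $\xi^0$ has a bounded density on the sphere, and $\xi^0\mapsto\Pi z_i^0$ has rank $d<nN$. Hence $\Pr\{\epsilon\le x\}\lesssim x^d$, which proves (19).

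For (20), choose followers $i\ne j$ with $a_{ij}>0$, and $z_*\in\operatorname{range}\Pi$ with $A_{21}z_*\ne0$. Let $\zeta^*$ have block $j$ equal to $z_*$ and all other blocks zero. As in Step 4, $\bar z(\tau)=\zeta^*$ gives $h_i(\tau)\ne0$. By continuity and homogeneity, there are constants $\alpha,\Lambda>0$ such that, for every $W>0$, the condition $|\bar z(\tau)/W-\zeta^*|\le2\alpha$ implies
$$W\lesssim\max_J|h_i|,\qquad\max_J|h|\le\Lambda\max_J|h_i|,\qquad J=[\tau,\tau+1].$$

Put $W=\lambda\ell^{r+1/2}$, with a constant $\lambda\ge1$ to be chosen. For $R>W$, consider the solution starting from $R\xi^0$, and set
$$\tau=\nu^{-1}\ln(R/W),\qquad\zeta=\bar z(\tau)/W=(I\otimes e^{(A_{11}+\nu I)\tau})z^0.$$
Let $\mathcal E$ be the event that $|\zeta-\zeta^*|\le2\alpha$ and $|\zeta_i|\le2\ell^{-r}/\lambda$. On $\mathcal E$ we have $|\bar z_i(\tau)|\le2\sqrt\ell$. If also $c^\infty(R\xi^0)\le\ell$, then (10) and Lemma 3 give
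$$W\lesssim\sqrt\ell\,g(\ell,b\ell)\lesssim\ell^{r+1/2},$$
with constants independent of $\lambda$. Fix $\lambda$ so large that this is impossible. Then $\mathcal E$ implies $c^\infty(R\xi^0)>\ell$.

As $R\to\infty$, $(I\otimes(I-\Pi))\zeta\to0$ almost surely. The vector $(I\otimes\Pi)\zeta$ is a centered Gaussian vector in $(\operatorname{range}\Pi)^N$, with covariance bounded above and below uniformly in $\tau$. Its density is therefore bounded below on the ball of radius $\alpha$ about $\zeta^*$. Since $\zeta_i^*=0$, the part of this ball on which block $i$ has norm at most $\ell^{-r}/\lambda$ has volume $\gtrsim\ell^{-rd}$. Thus $\liminf_{R\to\infty}\Pr(\mathcal E)\gtrsim\ell^{-rd}$. $\blacksquare$

**Remark 3.** Under all the hypotheses of Theorem 3, the moment of order $a>0$ of $c^\infty(R\xi^0)$ is bounded in $R$ if $a<rd$. By Fatou's lemma, it tends to infinity if $a\ge rd$. The condition $A_{21}\Pi\ne0$ holds whenever $A$ has no eigenvalue in the open left half-plane. Otherwise $\operatorname{range}\Pi\times\{0\}$ would be a nonzero stable invariant subspace of $\tilde A$.

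**Remark 4.** The state-dependent terms of [3] and [4] were introduced to handle asymmetric Laplacians. Theorem 1 with $g=c$ shows that exact consensus does not require them, in line with [5], [6]. Theorems 2 and 3 identify a benefit that they do provide. Both satisfy (18), while $g=c$ does not, and the cubic factor gives the lighter tail.

## VI. Extensions to Multiple Leaders

Now let there be several leaders, each with zero input and no neighbors. The sum defining $\xi_i$ runs over all neighbors of follower $i$.

*Assumption 3:* Every follower can be reached by a directed path from some leader.

**Theorem 4.** *With Assumption 3 in place of Assumption 1, Theorems 1–3 and Corollary 1 remain valid. Consensus is replaced by convergence of the followers to the convex hull of the leaders' states.*

*Proof.* Merging the leaders into one node gives a graph that satisfies Assumption 1 and has the same block $\mathcal L_1$. The error still obeys (4), so all the estimates apply and $\xi\to0$. Let $\mathcal L_2$ be the follower-leader block of the Laplacian, and let $x_f$ and $x_l$ stack the states of the followers and leaders. Then
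$$x_f+(\mathcal L_1^{-1}\mathcal L_2\otimes I)x_l=(\mathcal L_1^{-1}\otimes I)\xi\to0.$$
The matrix $-\mathcal L_1^{-1}\mathcal L_2$ is nonnegative with unit row sums [10], which gives containment. $\blacksquare$

## VII. Examples

Consider first the network simulated in [3]. It has six third-order integrator followers, only one of which observes the leader, and
$$K=-\begin{bmatrix}0.6285&1.3525&2.1113\end{bmatrix}.$$
By Remark 2, $\chi=1$. The worst-case weight thus has order $R^{2/9}$ with the cubic factor, $R^{2/3}$ with the additive term, and $R$ with neither. The eigenvalues of $A_{11}$ are the roots of $2.1113\lambda^2+1.3525\lambda+0.6285$, approximately $-0.320\pm0.442\mathrm i$. Hence $d=2$, and the tails in Theorem 3 have orders $\ell^{-8}$ for [3] and $\ell^{-2}$ for [4].

Next consider double integrators, with any solution of (2), on any graph that satisfies Assumption 1 and has an edge between followers. The worst-case orders are the same, and now $d=1$. Let the agents start from independent Gaussian states with mean zero and covariance $R^2I$. By Remark 3, the expected largest steady-state weight stays bounded as $R\to\infty$ under the protocol of [3], and tends to infinity under that of [4].

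## VIII. Conclusion

For a fixed leader-rooted network, this note has determined the worst-case order of the steady-state weights of the protocols (3), for every gain function satisfying Assumption 2. It has also characterized when the weights of underactuated agents are bounded along almost every ray, and has found their tail exponent for Gaussian initial errors under the hypotheses of Theorem 3.

The joint dependence on the initial error and on the network size is not addressed here. It would also be of interest to find the corresponding laws for output feedback protocols and for normalized adaptive laws.

## References

[1] Z. Li, Z. Duan, G. Chen, and L. Huang, "Consensus of multiagent systems and synchronization of complex networks: A unified viewpoint," *IEEE Trans. Circuits Syst. I*, vol. 57, no. 1, pp. 213–224, 2010.

[2] Z. Li, W. Ren, X. Liu, and L. Xie, "Distributed consensus of linear multi-agent systems with adaptive dynamic protocols," *Automatica*, vol. 49, no. 7, pp. 1986–1995, 2013.

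[3] Z. Li, G. Wen, Z. Duan, and W. Ren, "Designing fully distributed consensus protocols for linear multi-agent systems with directed graphs," *IEEE Trans. Autom. Control*, vol. 60, no. 4, pp. 1152–1157, 2015; arXiv:1312.7377.

[4] Y. Lv, Z. Li, Z. Duan, and G. Feng, "Novel distributed robust adaptive consensus protocols for linear multi-agent systems with directed graphs and external disturbances," arXiv:1511.01331, 2015.

[5] Z. Sun, A. Rantzer, Z. Li, and A. Robertsson, "Distributed adaptive stabilization," arXiv:2105.14004, 2021.

[6] A. A. Stoorvogel, A. Saberi, and D. Nojavanzadeh, "Scale-free δ-level coherent output synchronization of multi-agent systems with adaptive protocols and bounded disturbances," arXiv:2602.10523, 2026.

[7] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*. Academic Press, 1979.

[8] C. I. Byrnes and J. C. Willems, "Adaptive stabilization of multivariable linear systems," in *Proc. 23rd IEEE Conf. Decision and Control*, 1984.

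[9] V. I. Utkin, *Sliding Modes in Control and Optimization*. Springer, 1992.

[10] Y. Cao, W. Ren, and M. Egerstedt, "Distributed containment control with multiple stationary or dynamic leaders in fixed and switching directed networks," *Automatica*, vol. 48, no. 8, pp. 1586–1597, 2012.
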